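# Student's test for the RV coefficient: the exact worst case under invariant orthogonal integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant orthogonal integration (Bavaud, 2022) gives the exact null mean and variance of the RV coefficient, and hence a $z$-score. We ask which pair of configurations of $n$ objects gives this score its heaviest upper tail. The answer is the univariate pair, whose RV coefficient is a squared Pearson correlation. Below an absolute significance level, the critical values of the ordinary correlation test are valid for every $n\ge4$, all weights and all spectra, and they cannot be lowered. We prove that this level exists, without evaluating it.

Two further results are explicit. The univariate pair maximizes every truncated third moment of the score, which gives the exact maximum of the orthogonal Harish-Chandra integral over traceless matrices of given Frobenius norms. Also, a nominal $p$-value of at most 1% understates the true one by a factor smaller than five. The proofs replace rotations by transpositions of the eigenvalues.

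## 1 Introduction

Bavaud (2022) defines the null distribution of the RV coefficient (Escoufier, 1973) by rotating one weighted configuration at random with respect to the other. He computes four moments exactly, and compares the $z$-score with a Cornish–Fisher quantile. As with the moment approximations to the permutation test (Kazi-Aoual et al., 1995; Josse et al., 2008), the resulting level is approximate.

His third moment raises a question. The RV skewness is proportional to the product of the two spectral skewnesses, and a spectrum is most skewed when a single eigenvalue stands out. Univariate configurations therefore maximize the skewness of the $z$-score. *Do they maximize its upper tail as well?* If so, the table of the Pearson correlation provides a finite-sample test for every RV coefficient, and the best possible one based on $z$ and $n$ alone. A comparison of all moments cannot settle the matter, because it already fails at order four (section 3.1).

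Theorem 1 answers the question positively for all levels below an absolute constant, and identifies the cases of equality. Theorem 2 and Corollary 1 give explicit bounds, which apply at conventional levels. They are stated in section 3.1.

The closest earlier results concern weighted sums of *independent* chi-square variables, which arise here only as $n\to\infty$. Székely and Bakirov (2003) determine the extremal tails of positive sums with a given mean. Shen et al. (2022) fix the variance too, and dominate the limiting upper tail of distance correlation by a centered $\chi^2_1$. Hallman (2024) proves extremal tail bounds for indefinite Gaussian forms, in a region whose location he conjectures. He mentions quadratic forms on the sphere as a possible extension; they correspond here to the case where one configuration is univariate. We know of no earlier extremal tail theorem for finite $n$ and two arbitrary spectra.

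Our starting point (section 3.2) is a known differential system for the Dunkl kernel. It was used for asymptotics and uniform bounds by Rösler and de Jeu (2002) and Langen (2026), and interpreted as a Markov chain by Jiang et al. (2026). Comparing a chain with a two-state chain having the same spectral gap is an idea of León and Perron (2004). Bounding tails through truncated cubes goes back to Eaton (1970) and Pinelis (1994). The new ingredients are an energy inequality for truncated powers (section 3.3), and two stability estimates, uniform in $n$, which remove all loss in the tail (sections 3.4 and 3.5).

## 2 Standardizing the RV coefficient: a short reminder

### 2.1 Kernels, spectra and the null distribution

Consider $n\ge4$ objects with positive weights $\mathbf f$ summing to one, and put $d=n-1$. A Euclidean configuration is encoded by its *standard kernel*, a positive semi-definite $n\times n$ matrix annihilating $\sqrt{\mathbf f}$. Let $\boldsymbol\lambda,\boldsymbol\mu\in\mathbb R^d$ be the decreasingly ordered spectra of two such kernels $\mathbf K_X,\mathbf K_Y$ on the orthogonal complement of $\sqrt{\mathbf f}$. The RV coefficient and the *effective dimensionality* are

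$$
{\tt RV}=\frac{\operatorname{Tr}(\mathbf K_X\mathbf K_Y)}{\|\boldsymbol\lambda\|\,\|\boldsymbol\mu\|},\qquad \nu(\boldsymbol\lambda)=\frac{(\sum_i\lambda_i)^2}{\sum_i\lambda_i^2}.
$$

We assume throughout that neither spectrum is constant, since the null variance vanishes otherwise.

Let $\mathbf a,\mathbf b$ be the two spectra, centered and scaled to unit length. Any pair of centered unit vectors can occur. Put $\mathbf A=\operatorname{diag}(\mathbf a)$, $\mathbf B=\operatorname{diag}(\mathbf b)$, and

$$
R=\frac{d\,{\tt RV}-\sqrt{\nu(\boldsymbol\lambda)\nu(\boldsymbol\mu)}}{\sqrt{(d-\nu(\boldsymbol\lambda))(d-\nu(\boldsymbol\mu))}}.
$$

Under invariant orthogonal integration, $R$ is distributed as $\operatorname{Tr}(\mathbf T\mathbf A\mathbf T^\top\mathbf B)$, with $\mathbf T$ Haar distributed on $\mathbb O_d$. It has mean $0$ and variance $2/[(d-1)(d+2)]$ (Bavaud, 2022, Theorem 1).

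### 2.2 The equivalent squared correlation

We use the constants

$$
m=\frac{d-1}2,\qquad \gamma=\frac d2,\qquad \sigma^2=\frac1{d-1},\qquad \kappa=1+\sigma^2=\frac\gamma m .
$$

For two univariate configurations, ${\tt RV}$ is a squared correlation $r^2$, with null law $\mathrm{Beta}(\frac12,m)$. Its tail is the two-sided Student $p$-value

$$
S_n(x)=\mathbb P(r^2\ge x)=\mathbb P\Big(|t_{n-2}|\ge\sqrt{(n-2)x/(1-x)}\Big),\qquad 0<x<1 .
$$

For general configurations, define the *equivalent squared correlation*

$$
\rho=\frac{1+(d-1)R}{d}=\frac1{n-1}\Big(1+z\sqrt{\frac{2(n-2)}{n+1}}\Big),
$$

where $z$ is the $z$-score of ${\tt RV}$. Thus $\rho$ is the increasing affine transform of ${\tt RV}$ having the null mean and variance of $r^2$. It satisfies $1-R=\kappa(1-\rho)$.

## 3 Comparing the RV coefficient with a squared correlation

### 3.1 Main results and significance testing

**Theorem 1 (Main result).** *There is an absolute constant $\alpha_0>0$ such that, for every $n\ge4$ and every pair of configurations,*

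$$
\mathbb P(\rho\ge x)\le S_n(x)\qquad\text{for all }x\in(0,1)\text{ with }S_n(x)\le\alpha_0 .
$$

*Equality holds at such an $x$ if and only if the last $d-1$ eigenvalues coincide in each spectrum, or the first $d-1$ eigenvalues coincide in each spectrum.*

**Theorem 2 (Truncated third moments).** *For every $n\ge4$, every pair of configurations and every real $c$,*

$$
\mathbb E(\rho-c)_+^3\le\mathbb E(r^2-c)_+^3 .
$$

**Corollary 1 (Explicit bounds, proved in the Appendix).** *For $t\ge0$,*

$$
\int_{\mathbb O_d}e^{t\operatorname{Tr}(\mathbf T\mathbf A\mathbf T^\top\mathbf B)}\,d\mathbf T\ \le\ \mathbb E\,e^{t(\kappa r^2-\sigma^2)}=e^{-\sigma^2t}\,{}_1F_1\big(\tfrac12;\tfrac d2;\kappa t\big), \tag{1}
$$

*with equality for univariate configurations. For $6/(n+6)\le x<1$, and in particular whenever $S_n(x)\le0.01$,*

$$
\mathbb P(\rho\ge x)\le\frac{5\sqrt\pi\,e^3}{36}\,S_n(x)<4.95\,S_n(x). \tag{2}
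$$

The test declares ${\tt RV}$ significant when $\rho>0$ and

$$
\sqrt{\frac{(n-2)\rho}{1-\rho}}\ \ge\ t_{n-2,\,1-\alpha/2}. \tag{3}
$$

For $\alpha\le\alpha_0$, its largest null rejection probability over all configurations is exactly $\alpha$. For $\alpha\le0.01$, it is less than $5\alpha$.

These guarantees also hold in a parametric model, by the usual argument for rotation tests (Langsrud, 2005). Suppose that the feature vectors of the first configuration are independent and normal, with a common mean and covariances $\boldsymbol\Sigma/f_i$, and are independent of the second configuration. The law of $\mathbf K_X$ is then invariant under the orthogonal maps fixing $\sqrt{\mathbf f}$, and the results apply conditionally on the spectra. The matrix $\boldsymbol\Sigma\ne\mathbf 0$ may be unknown and of any size.

Ordinary moments do not obey the same ordering. For $n=5$, Bavaud's fourth moment formula gives $\mathbb E R^4=1/27$ in the univariate case, but $1/25$ for $\boldsymbol\lambda=\boldsymbol\mu=(1,1,0,0)$.

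### 3.2 From rotations to transpositions of the eigenvalues

We use three published facts about the Dunkl kernel of the symmetric group $\mathcal S_d$, with multiplicity $\frac12$. Write $s_{ij}$ for the transposition of $i$ and $j$.

**(a)** (Dunkl, 1991.) The kernel is an entire function $\mathcal E(\mathbf x,\mathbf y)$ satisfying $\mathcal E(\mathbf 0,\mathbf y)=1$, $\mathcal E(t\mathbf x,\mathbf y)=\mathcal E(\mathbf x,t\mathbf y)$ and

$$
\frac{\partial\mathcal E}{\partial x_i}+\frac12\sum_{j\ne i}\frac{\mathcal E(\mathbf x,\mathbf y)-\mathcal E(s_{ij}\mathbf x,\mathbf y)}{x_i-x_j}=y_i\,\mathcal E .
$$

**(b)** (Rösler, 1999.) For real $\mathbf x$, the function $\mathcal E(\mathbf x,\cdot)$ is the moment generating function of a probability measure on the convex hull of the permutations of $\mathbf x$.

**(c)** (See de Jeu, 2006.) Symmetrizing the kernel gives the orthogonal spherical function:

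$$
\frac1{d!}\sum_{w\in\mathcal S_d}\mathcal E(w\mathbf a,t\mathbf b)=\int_{\mathbb O_d}e^{t\operatorname{Tr}(\mathbf T\mathbf A\mathbf T^\top\mathbf B)}\,d\mathbf T .
$$

Equip the functions on $\mathcal S_d$ with the scalar product $\langle\cdot,\cdot\rangle$ of the uniform probability, and define

$$
D(w)=(w\mathbf a)^\top\mathbf b=\sum_ia_ib_{w(i)},\qquad V=1-D,\qquad L\varphi(w)=\frac12\sum_{i<j}\big[\varphi(w)-\varphi(s_{ij}w)\big].
$$

Then $0\le V\le2$ and $\langle V,1\rangle=1$. The letter $V$ also denotes multiplication by this function.

**Lemma 1.** *There are random variables $Z_w\in[0,2]$ whose uniform mixture $Z$ over $w\in\mathcal S_d$ has the law of $1-R$, and such that $G_t(w)=\mathbb E e^{-tZ_w}$ satisfies*

$$
\partial_tG_t=-(V+L/t)\,G_t,\qquad G_0=1. \tag{4}
$$

*Moreover, for every $F\in C^1[0,2]$,*

$$
\mathbb E\big[(V(w)-Z_w)F'(Z_w)\big]=L\big[\mathbb EF(Z_\bullet)\big](w). \tag{5}
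$$

*Proof.* Take $Z_w=1-\mathbf v^\top\mathbf b$, where $\mathbf v$ follows the measure in (b) for $\mathbf x=w\mathbf a$. Then $G_t(w)=e^{-t}\mathcal E(tw\mathbf a,\mathbf b)$, and (c) identifies the mixture. Multiplying the equations in (a) by $x_i$ and summing gives (4). This is (5) for $F(z)=e^{-tz}$. Expanding in $t$ proves (5) for polynomials, which are dense in $C^1[0,2]$. ∎

Averaging (5) over $w$ shows that, for continuous $F$,

$$
\langle D,\mathbb EF(Z_\bullet)\rangle=\mathbb E[(1-Z)F(Z)]. \tag{6}
$$

Let $\mathcal H_0$ be the space of constants. Let $\mathcal H_1$ consist of the functions $\varphi(w)=\sum_i\Phi_{i,w(i)}$, where the matrix $\boldsymbol\Phi$ has zero row and column sums. Let $\mathcal H_2$ be the orthogonal complement of $\mathcal H_0\oplus\mathcal H_1$. The spectrum of random transpositions (Diaconis and Shahshahani, 1981) gives

$$
L=0\ \text{ on }\mathcal H_0,\qquad L=\gamma\ \text{ on }\mathcal H_1,\qquad L\ge d-1\ge\tfrac43\gamma\ \text{ on }\mathcal H_2. \tag{7}
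$$

For $\varphi\in\mathcal H_1$, sorting the terms by their coinciding indices gives

$$
\|\varphi\|^2=\frac1{d-1}\sum_{i,j}\Phi_{ij}^2,\qquad \langle D,\varphi^2\rangle=\frac d{(d-1)(d-2)}\sum_{i,j}a_ib_j\Phi_{ij}^2 . \tag{8}
$$

The two coefficients arise as $\frac1d+\frac1{d(d-1)}$ and $\frac1d+\frac3{d(d-1)}+\frac4{d(d-1)(d-2)}$. In particular $D\in\mathcal H_1$ and $\|D\|=\sigma$, whatever the spectra.

As a check, expanding (4) gives $\mathbb ER^2=\sigma^2/(1+\gamma)$ and $\mathbb ER^3=2\langle D,D^2\rangle/[(1+\gamma)(2+\gamma)]$. These are Bavaud's second and third moments.

Finally, put

$$
W(\varphi)=\langle\varphi,V\varphi\rangle-\langle V,\varphi\rangle^2 .
$$

This is the variance of $\varphi$ under the probability $V(w)/d!$. It is unchanged by adding a constant to $\varphi$, and $0\le W(\varphi)\le2\|\varphi\|^2$.

### 3.3 The truncated third moments

Let $Z_*=\kappa(1-r^2)$ be the univariate version of $Z$.

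**Lemma 2.** *For every $y>0$,*

$$
\tfrac12\,\mathbb E\big[(1-Z)(y-Z)_+^2\big]\le\sigma^2\int_0^1s^\gamma\,\mathbb E\big[Z(y-sZ)_+\big]\,ds. \tag{9}
$$

*Equality holds for $Z_*$.*

*Proof.* Put $u(w)=\mathbb E(y-Z_w)_+$, a Lipschitz function of $y$. Primes denote derivatives in $y$. Apply (5) to $F(z)=(y-z)_+^2$ and differentiate in $y$. Almost everywhere,

$$
(y-V)u'=u+Lu. \tag{10}
$$

Define

$$
\bar u=\langle1,u\rangle,\qquad\varphi=u-\bar u,\qquad N=\|\varphi\|,\qquad q=\langle D,\varphi\rangle,\qquad\Delta=W(\varphi).
$$

Then $N\le2$, $q\le\sigma N$, and $\Delta=\langle\varphi,V\varphi\rangle-q^2\ge0$. By (6), $q=\mathbb E[(1-Z)(y-Z)_+]$. Hence $(\bar u-q)'=h$, where

$$
h(y)=\mathbb E[Z\,\mathbf 1_{Z<y}]
$$

is nonnegative, bounded and nondecreasing. Taking the scalar product of (10) with $2\varphi$ and using (7), we obtain

$$
y(N^2)'-\Delta'+2qh\ge2(1+\gamma)N^2. \tag{11}
$$

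Fix $\varepsilon>0$ and put

$$
k=\sigma h+\varepsilon,\qquad g(y)=\int_0^1s^\gamma k(y/s)\,ds=y^{\gamma+1}\int_y^\infty\frac{k(v)}{v^{\gamma+2}}\,dv .
$$

The function $g$ is nondecreasing, bounded and bounded away from zero. It satisfies $yg'=(1+\gamma)g-k$. Let $\psi=N^2/g-g$. Since $qh\le Nk$, inequality (11) gives

$$
y\psi'\ \ge\ (1+\gamma)\psi+\frac{\Delta'}g+k\Big(\frac Ng-1\Big)^2\ \ge\ (1+\gamma)\psi+\Big(\frac\Delta g\Big)' .
$$

The last step uses $\Delta\ge0$ and $g'\ge0$.

Now $\psi$ is bounded and $\Delta(0)=0$. Integrating from $0$ to $y$ shows that $\Psi(y)=\int_0^y\psi$ satisfies $y\Psi'\ge(2+\gamma)\Psi$. Thus $y^{-\gamma-2}\Psi(y)$ is nondecreasing. It tends to $0$ at infinity, so $\Psi\le0$. Since $N\le g+\psi/2$, it follows that

$$
\int_0^yq\le\sigma\int_0^yN\le\sigma\int_0^yg .
$$

Letting $\varepsilon\to0$ gives (9).

The moments of $Z_*$ satisfy $\mathbb EZ_*^{j+1}/\mathbb EZ_*^j=(\gamma+\kappa j)/(\gamma+j)$. Therefore

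$$
\mathbb E[(1-Z_*)F(Z_*)]=-\sigma^2\int_0^1s^\gamma\,\mathbb E[Z_*F'(sZ_*)]\,ds
$$

holds for polynomials, and hence for $F\in C^1[0,2]$. Take $F(z)=\frac12(y-z)_+^2$. ∎

*Proof of Theorem 2.* We must show that

$$
M(y)=\mathbb E(y-Z)_+^3-\mathbb E(y-Z_*)_+^3
$$

is nonpositive. Put

$$
M_1(y)=\gamma\int_0^1s^{\gamma+2}M(y/s)\,ds,\qquad M_0=\kappa M-\sigma^2M_1 .
$$

These three functions are continuously differentiable and vanish for $y\le0$. They are constant for $y\ge2$, because $Z$ and $Z_*$ have the same first two moments.

Multiply (9) by six, integrate its right side by parts, and subtract the equality for $Z_*$. The result is

$$
(1-y)M'+3M\le\sigma^2(M_1'-M').
$$

The definition of $M_1$ also gives $yM_1'=(\gamma+3)M_1-\gamma M$. Eliminating $M$, we get for $y>0$

$$
\begin{aligned}
(y-\kappa)M_0'&\ge3M_0+\tfrac12(M_0-M_1),\\
yM_1'&=3M_1+m(M_1-M_0).
\end{aligned} \tag{12}
$$

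Suppose that $\max(M_0,M_1)$ is positive somewhere. Its maximum is then attained by one of the $M_j$ at some $y>0$. At that point $M_j'=0$, $M_j>0$ and $M_j\ge M_{1-j}$, contradicting (12). Hence $M_0,M_1\le0$, and $M=(M_0+\sigma^2M_1)/\kappa\le0$. ∎

### 3.4 The tail, far from the univariate case

The entries of a centered unit vector are at most $\kappa^{-1/2}$ in absolute value, with equality only when the other $d-1$ entries coincide. Put

$$
\omega=\kappa\max_{i,j}a_ib_j\in(0,1],\qquad\delta=1-\omega .
$$

Then $\delta=0$ describes exactly the cases of equality announced in Theorem 1.

We measure the depth of $x$ in the tail by $\ell=-m\log(1-x)$. Let $p$ and $Q$ be the density and the survival function of $-m\log(1-r^2)$, so that $S_n(x)=Q(\ell)$.

**Lemma 3 (proved in the Appendix).** *For $\ell>0$, one has $Q(\ell)\ge e^{-\ell}/(3\sqrt{1+\ell})$. For $\ell\ge2$ and every real $\tau$,*

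$$
Q(\ell-\tau)\le Q(\ell)+p(\ell)\big(\tau+5\tau^2e^{2|\tau|}\big).
$$

**Lemma 4 (proved in the Appendix).** *For every $\delta_0>0$ there is $\varepsilon\in(0,1]$, independent of $d$, such that $\delta\ge\delta_0$ implies $W(\varphi)\ge\varepsilon\|\varphi\|^2$ on $\mathcal H_1$.*

**Lemma 5.** *For every $\delta_0>0$ there is $\ell_1$, independent of $d$, such that $\delta\ge\delta_0$ and $\ell\ge\ell_1$ imply $\mathbb P(\rho\ge x)<S_n(x)$.*

*Proof.* We bound from below the least eigenvalue $\chi(t)$ of $V+L/t$. Decompose $\varphi=\varphi_0+\varphi_1+\varphi_2$ according to (7), and write $\varphi_\perp=\varphi_1+\varphi_2$. As $W$ is a nonnegative quadratic form, Lemma 4 gives

$$
W(\varphi)\ge\tfrac12W(\varphi_1)-W(\varphi_2)\ge\tfrac\varepsilon2\|\varphi_1\|^2-2\|\varphi_2\|^2 .
$$

Put $v=\gamma/t$ and $\eta=\varepsilon/48$. Use $W\ge\frac1{12}\min(1,v)\,W$, then the preceding inequality and (7). This gives

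$$
\langle\varphi,(V+L/t)\varphi\rangle\ge\langle V,\varphi\rangle^2+\big[v+2\eta\min(1,v)\big]\|\varphi_\perp\|^2. \tag{13}
$$

For $0<\theta\le1-\sigma^2$, define the increasing function

$$
H(\theta)=\theta+\frac{\sigma^2\theta}{1-\theta}\le2 .
$$

With $q=\langle D,\varphi\rangle$, we have $\langle V,\varphi\rangle=\varphi_0-q$ and $q^2\le\sigma^2\|\varphi_\perp\|^2$. The elementary inequality $(\varphi_0-q)^2\ge\theta\varphi_0^2-\theta q^2/(1-\theta)$ then yields

$$
\langle V,\varphi\rangle^2+H(\theta)\|\varphi_\perp\|^2\ge\theta\|\varphi\|^2 .
$$

The bracket in (13) is at least $H(\theta)$ when $v\ge H(\theta)/(1+\eta)$. Consequently

$$
\chi(t)\ge\theta\qquad\text{for}\qquad t\le t_\theta:=\frac{(1+\eta)\gamma}{H(\theta)}=(1+\eta)\Big(\frac m\theta-\frac1{2(\kappa-\theta)}\Big). \tag{14}
$$

Take $\ell\ge2$ and $y=\kappa(1-x)$. Since $m\log\frac d{d-2}\le2$, we have $y\le1-\sigma^2$. By (4), $\mathbb Ee^{-tZ}\le\|G_t\|\le\exp(-\int_0^t\chi)$. Markov's inequality, (14) and Fubini's theorem give

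$$
-\log\mathbb P(Z\le y)\ge\int_0^{t_y}(\chi(t)-y)\,dt\ge\int_y^{1-\sigma^2}t_\theta\,d\theta
=(1+\eta)\Big(\ell-m\log\frac d{d-2}-\frac12\log(\gamma x)\Big).
$$

Finally $\gamma x\le2\ell$, so that

$$
\mathbb P(\rho\ge x)\le\big(\sqrt{2\ell}\;e^{2-\ell}\big)^{1+\eta}.
$$

This is smaller than the lower bound on $Q(\ell)$ in Lemma 3 once $\ell$ exceeds a threshold depending only on $\eta$. ∎

### 3.5 The tail, near the univariate case

When $\delta$ is small the two tails are close, and no constant factor may be lost. We therefore construct $\rho$ and $r^2$ on the same probability space.

Permute the entries of $\mathbf a$ and $\mathbf b$, and change the signs of both vectors if necessary, so that $a_1,b_1>0$ and $\omega=\kappa a_1b_1$. The law of $R$ is unchanged. With $\mathbf E=\sqrt\kappa\,(\mathbf e_1\mathbf e_1^\top-\mathbf I/d)$, write

$$
\mathbf A=c_a\mathbf E+s_a(0\oplus\mathbf A'),\qquad\mathbf B=c_b\mathbf E+s_b(0\oplus\mathbf B').
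$$

Here $c_a=\sqrt\kappa\,a_1$ and $s_a=\sqrt{1-c_a^2}$, and similarly for $\mathbf b$. The matrices $\mathbf A',\mathbf B'$ have order $d-1$, zero trace and unit Frobenius norm. We have

$$
c_ac_b=\omega,\qquad s_a,s_b\le\sqrt{2\delta},\qquad s_as_b\le\delta .
$$

Since $\mathbf T$ and $-\mathbf T$ give the same $R$, we may take its first entry $r$ to be nonnegative. Then $r^2\sim\mathrm{Beta}(\frac12,m)$. By invariance of the Haar measure, we may further take

$$
\mathbf T=(1\oplus\mathbf T_1^\top)\,\mathbf J\,(1\oplus\mathbf T_2),
$$

where $\mathbf J$ rotates the first two coordinates by $\arccos r$, the matrices $\mathbf T_1,\mathbf T_2$ are Haar distributed on $\mathbb O_{d-1}$, and $r,\mathbf T_1,\mathbf T_2$ are independent.

Put $\tilde{\mathbf A}=\mathbf T_2\mathbf A'\mathbf T_2^\top$ and $\tilde{\mathbf B}=\mathbf T_1\mathbf B'\mathbf T_1^\top$. Expanding the trace gives

$$
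R=\omega-\kappa(1-r^2)(\omega-\zeta)+s_as_b\,(P_0+rP_1+r^2P_2), \tag{15}
$$

where $\zeta=\kappa^{-1/2}(s_ac_b\tilde A_{11}+c_as_b\tilde B_{11})$ and

$$
P_0=\sum_{i,j>1}\tilde A_{ij}\tilde B_{ij},\qquad P_1=2\sum_{j>1}\tilde A_{1j}\tilde B_{1j},\qquad P_2=\tilde A_{11}\tilde B_{11}.
$$

Let $\xi=\sum_j(P_j)_+$. The Cauchy–Schwarz inequality gives $\sum_j|P_j|\le1$, and $\sum_jP_j=\operatorname{Tr}(\tilde{\mathbf A}\tilde{\mathbf B})$ has mean zero. Hence $0\le\xi\le1$ and $\mathbb E\xi\le\frac12$. Also $\mathbb E\zeta=0$. By (15),

$$
1-\rho\ \ge\ (1-r^2)(\omega-\zeta)+\delta(1-\xi)/\kappa, \tag{16}
$$

and the pair $(\zeta,\xi)$ is independent of $r$.

**Lemma 6 (proved in the Appendix).** *The variable $\Theta=m(|\tilde A_{11}|+|\tilde B_{11}|+\xi)$ satisfies $\mathbb Ee^{\Theta/14}\le4$.*

**Lemma 7.** *There are absolute constants $\delta_0>0$ and $\ell_2$ such that $\delta\le\delta_0$ and $\ell\ge\ell_2$ imply*

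$$
\mathbb P(\rho\ge x)\le S_n(x)-\delta\,p(\ell).
$$

*Proof.* Let $C\ge1$ be a constant to be chosen, and put $\delta_0=\min(C^{-2},10^{-5})$ and $\ell_2=C+1$. We have

$$
|\zeta|\le\sqrt{2\delta}\,\big(|\tilde A_{11}|+|\tilde B_{11}|\big)\le2\sqrt{2\delta},
$$

so both $\omega$ and $\omega-\zeta$ lie in $[\frac12,2]$.

Since $\ell\ge m\log(1+C/m)+m\log\kappa$, we have $1/\kappa\ge(1-x)(1+C/m)$. On the event $\rho\ge x$, inequality (16) therefore implies

$$
(1-r^2)(\omega-\zeta)\le(1-x)\big[1-(1+C/m)\,\delta(1-\xi)\big].
$$

Equivalently,

$$
1-r^2\le(1-x)\Big(1+\frac\tau m\Big),\qquad\tau=\frac{m\zeta+m\delta\xi-C\delta(1-\xi)}{\omega-\zeta}.
$$

Now $1+\tau/m\le e^{\tau/m}$, and $\tau$ is independent of $r$. Lemma 3 gives

$$
\mathbb P(\rho\ge x)\le\mathbb E\,Q(\ell-\tau)\le S_n(x)+p(\ell)\,\mathbb E\big[\tau+5\tau^2e^{2|\tau|}\big]. \tag{17}
$$

As $C\delta\le\sqrt\delta$, we have $|\tau|\le3\sqrt\delta\,(1+\Theta)$. As $6\sqrt\delta\le1/28$, it follows that

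$$
\mathbb E\big[\tau^2e^{2|\tau|}\big]\le9\delta\,\mathbb E\big[(1+\Theta)^2e^{(1+\Theta)/28}\big]\le c_1\delta .
$$

Next, $\mathbb E\zeta=0$ and $m\ge1$ give

$$
\mathbb E\frac{m\zeta}{\omega-\zeta}=\mathbb E\frac{m\zeta^2}{\omega(\omega-\zeta)}\le8\delta\,\mathbb E\Theta^2 .
$$

Together with $\mathbb E(1-\xi)\ge\frac12$, this yields

$$
\mathbb E\tau\le\delta\big(8\,\mathbb E\Theta^2+2\,\mathbb E\Theta-C/4\big)\le(c_2-C/4)\,\delta .
$$

By Lemma 6, the positive constants $c_1,c_2$ can be taken absolute, and independent of $C$. Choose $C=4(5c_1+c_2+1)$ and substitute in (17). ∎

*Proof of Theorem 1.* Take $\delta_0,\ell_2$ from Lemma 7, and then $\ell_1$ from Lemma 5. Put

$$
\ell_0=\max(\ell_1,\ell_2),\qquad\alpha_0=\frac{e^{-\ell_0}}{3\sqrt{1+\ell_0}} .
$$

By Lemma 3, $S_n(x)\le\alpha_0$ forces $\ell\ge\ell_0$. If $\delta>0$, Lemma 5 or Lemma 7 gives strict inequality. If $\delta=0$, then (15) reduces to $\rho=r^2$. ∎

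## 4 Discussion and conclusion

Once its exact mean and variance are taken into account, an RV coefficient is never more prone to extreme null values than a single squared correlation. The test (3) needs only ${\tt RV}$, $n$ and the two effective dimensionalities. It is conservative for high-dimensional configurations, as any uniformly valid threshold on $z$ must be, and the Cornish–Fisher approximation may then be more powerful. The results concern rotations; nothing is claimed about permutations of the objects.

The main limitation is that the proof of Theorem 1 yields a very small $\alpha_0$, which we have not computed. At conventional levels, the proved guarantee is (2).

Some restriction on the level is necessary, and in fact $\alpha_0<0.06$. Take one configuration univariate, and let the other have exactly two nonzero eigenvalues, both equal. As $n\to\infty$, the $z$-score tends in law to a centered standard exponential variable. The univariate 6% critical score tends to $1.794$, and the rejection probability to $e^{-2.794}\approx0.0612$. At the 5% level, the same example gives $0.0493$. We leave open whether $\alpha_0=0.05$ is admissible, and whether squares can replace cubes in Theorem 2.

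## Appendix: Proofs

We use twice the inequality $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$.

**Proof of Corollary 1.** For $t>0$, one has $e^{tu}=\frac{t^4}6\int_{\mathbb R}(u-c)_+^3e^{tc}\,dc$. Thus Theorem 2 implies (1).

For (2), choose $c=x-3(1-x)/(m+1)$, which is nonnegative when $x\ge6/(n+6)$. Theorem 2 gives

$$
\mathbb P(\rho\ge x)\le\frac{\mathbb E(r^2-c)_+^3}{(x-c)^3}.
$$

Let $\beta_j\sim\mathrm{Beta}(j,m)$, and put $Y_4=c+(1-c)\beta_4$ and $Y_1=x+(1-x)\beta_1$. These two variables have the same mean $\bar y$. Changing variables in the Beta integrals gives

$$
\frac{\mathbb E(r^2-c)_+^3}{(x-c)^3S_n(x)}=\frac29\prod_{j=1}^3\Big(1+\frac1{m+j}\Big)^{m+j}\cdot\frac{\mathbb E(Y_4/\bar y)^{-1/2}}{\mathbb E(Y_1/\bar y)^{-1/2}} .
$$

The product is less than $e^3$. The last denominator is at least $1$, by Jensen's inequality. Since $Y_4/\bar y$ is a convex combination of $1$ and $\beta_4/\mathbb E\beta_4$, convexity bounds the last numerator by

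$$
\mathbb E\Big(\frac{\beta_4}{\mathbb E\beta_4}\Big)^{-1/2}=\frac{\Gamma(\frac72)}3\,\frac{\Gamma(m+4)}{\Gamma(m+\frac72)\sqrt{m+4}}\le\frac{5\sqrt\pi}8 .
$$

This proves (2). Finally, $x=6/(n+6)$ corresponds to a Student statistic below $\sqrt6$, whereas every two-sided 1% critical value exceeds $2.57$. ∎

**Proof of Lemma 3.** The density is

$$
p(s)=\frac{e^{-s}(1-e^{-s/m})^{-1/2}}{m\,\mathrm B(\frac12,m)},\qquad s>0,
$$

and $m\,\mathrm B(\frac12,m)\le\sqrt{\pi(m+\frac12)}\le3\sqrt m$. Hence $p(s)\ge e^{-s}/(3\sqrt s)$, and Jensen's inequality gives the lower bound on $Q$.

For $s\ge1$, we have $|p'(s)/p(s)|\le1+1/(2s)\le\frac32$. If $\ell-\tau\ge1$, the remainder in the first-order Taylor expansion of $Q$ at $\ell$ is therefore at most $\frac34p(\ell)\tau^2e^{3|\tau|/2}$. Otherwise $\tau>1$ and $\ell\le2\tau$, so that

$$
Q(\ell-\tau)\le1\le3\sqrt\ell\,e^\ell p(\ell)\le5\tau^2e^{2\tau}p(\ell).\qquad∎
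$$

**Proof of Lemma 4.** For $\varphi\in\mathcal H_1$ of unit norm, (8) gives

$$
W(\varphi)=1-\langle D,\varphi^2\rangle-\langle D,\varphi\rangle^2\ge1-\omega\,\frac{d-1}{d-2}-\frac1{d-1}\ge\delta-\frac2{d-2}.
$$

This is at least $\delta_0/2$ when $d\ge2+4/\delta_0$. For each of the finitely many remaining $d$, the triples $(\mathbf a,\mathbf b,\varphi)$ with $\delta\ge\delta_0$ and $\|\varphi\|=1$ form a compact set, on which $W$ is continuous. It thus suffices to show that $W(\varphi)=0$ forces $\delta=0$.

If $W(\varphi)=0$, then $\varphi$ is constant outside the set

$$
\Omega=\{w:V(w)=0\}=\{w:w\mathbf a=\mathbf b\}.
$$

Subtract this constant. We obtain a nonzero function $\psi\in\mathcal H_0\oplus\mathcal H_1$ supported on $\Omega$, with $L\psi=\gamma(\psi-\bar\psi)$, where $\bar\psi=\langle1,\psi\rangle$.

Take $w\in\Omega$, and indices with $b_i\ne b_j$. The point $s_{ij}w$ lies outside $\Omega$, and $s_{ij}$ is the only transposition taking it into $\Omega$. Evaluating $L\psi$ at this point gives $\psi(w)=d\,\bar\psi$. So $\psi$ equals the nonzero constant $d\,\bar\psi$ on $\Omega$, whence $|\Omega|=(d-1)!$.

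Therefore $\mathbf a$ has exactly $d$ distinct permutations, which means that $d-1$ of its entries coincide. As $\mathbf b$ is one of these permutations, $\delta=0$. ∎

**Proof of Lemma 6.** Since $|P_1|+|P_2|\le(\tilde{\mathbf A}^2)_{11}+(\tilde{\mathbf B}^2)_{11}$, we have

$$
\frac\Theta m\le|\tilde A_{11}|+|\tilde B_{11}|+|\operatorname{Tr}(\tilde{\mathbf A}\tilde{\mathbf B})|+2(\tilde{\mathbf A}^2)_{11}+2(\tilde{\mathbf B}^2)_{11}.
$$

Counting repetitions, the right side is a sum of seven variables $X\in[0,1]$. By convexity, it suffices to prove $\mathbb Ee^{mX/2}\le4$ for each. This is immediate for $d=3$, where $m=1$.

For $d\ge4$, let $\beta$ be a squared coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Then $\mathbb E\beta^j=(\frac12)_j/(m)_j\le j!/m^j$, so that $\mathbb Ee^{m\beta/2}\le2$.

The variables $(\tilde{\mathbf A}^2)_{11}$ and $(\tilde{\mathbf B}^2)_{11}$ are convex combinations of copies of $\beta$, and satisfy the same bound.

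In dimension $d-1$, the right side of (1) is at most $\mathbb Ee^{t\beta}$. Applying (1) to $\pm\mathbf A'$ and $\mathbf B'$ gives the bound $4$ for $|\operatorname{Tr}(\tilde{\mathbf A}\tilde{\mathbf B})|$.

Finally, $\tilde A_{11}$ is the scalar product of $\tilde{\mathbf A}$ with $\mathbf e_1\mathbf e_1^\top-\mathbf I/(d-1)$, a traceless matrix of norm less than one. The same argument therefore applies to $|\tilde A_{11}|$, and likewise to $|\tilde B_{11}|$. ∎

## References

Bavaud, F. (2022). Exact first moments of the RV coefficient by invariant orthogonal integration. arXiv:2210.00639.

de Jeu, M. (2006). Paley–Wiener theorems for the Dunkl transform. *Trans. Amer. Math. Soc.*, 358:4225–4250.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57:159–179.

Dunkl, C. F. (1991). Integral kernels with reflection group invariance. *Canad. J. Math.*, 43:1213–1227.

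Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.*, 41:1223–1226.

Escoufier, Y. (1973). Le traitement des variables vectorielles. *Biometrics*, 29:751–760.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Jiang, Z., Jing, N., Liu, N., and Wang, X. (2026). Absolute continuity of Dunkl intertwining measures via reflection chains. arXiv:2611.38408.

Josse, J., Pagès, J., and Husson, F. (2008). Testing the significance of the RV coefficient. *Comput. Statist. Data Anal.*, 53:82–91.

Kazi-Aoual, F., Hitier, S., Sabatier, R., and Lebreton, J.-D. (1995). Refined approximations to permutation tests for multivariate inference. *Comput. Statist. Data Anal.*, 20:643–656.

Langen, L. (2026). Uniform bounds on the Dunkl kernel. arXiv:2607.02176.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.*, 15:53–60.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14:958–970.

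Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.*, 22:357–368.

Rösler, M. (1999). Positivity of Dunkl's intertwining operator. *Duke Math. J.*, 98:445–463.

Rösler, M. and de Jeu, M. (2002). Asymptotic analysis for the Dunkl kernel. *J. Approx. Theory*, 119:110–126.

Shen, C., Panda, S., and Vogelstein, J. T. (2022). The chi-square test of distance correlation. *J. Comput. Graph. Statist.*, 31:254–262.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126:184–202.
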